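# A short proof of the consistency threshold for partial least squares regression

Claude

*Autonomous unpublished manuscript*

**Summary.** Chun and Keleş showed that the partial least squares estimator with $p$ predictors and $n$ observations is consistent when $p/n\to0$ and inconsistent when $p/n$ has a positive limit. We give a short, self-contained proof of this theorem. Consistency follows by comparing the estimator with one explicit competitor, and inconsistency follows from one normal equation. No Krylov matrix is inverted and no limit theorem for random matrices is quoted. The argument also gives a positive lower bound on the error that holds for all numbers of components at once. We then prove the corresponding theorem for a multivariate response, without the original rank 1 restriction on the coefficient matrix.

*Keywords*: Conjugate gradients; Consistency; High dimensional regression; Krylov space; Partial least squares

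## 1. Introduction

Partial least squares (PLS) is widely used in chemometrics and genomics, where predictors are numerous and strongly correlated. Because it fits only a few components, one might hope that its accuracy is insensitive to the number of predictors. Naik and Tsai (2000) established consistency for fixed $p$, and Nadler and Coifman (2005) found a term in the prediction error that grows with $p/n$. Chun and Keleş (2010), theorem 1, located the threshold: under a factor model, consistency holds if $p/n\to0$ and fails if $p/n\to k_0>0$. Their proof follows each factor of a closed form expression for the estimator, using the covariance asymptotics of Johnstone and Lu (2004).

Much related work rests on the equivalence of PLS and conjugate gradients (Wold *et al.*, 1984). Blazère *et al.* (2014) and Singer *et al.* (2016) derived error bounds through residual polynomials, and Finocchio and Krivobokova (2023) used perturbation theory for Krylov spaces. Closest to our upper bound is the work of del Val *et al.* (2023), who bounded the distance from PLS to ordinary least squares (OLS) by the classical polynomial inequality for conjugate gradients (Nocedal and Wright, 1999). For $p$ proportional to $n$, Lu *et al.* (2026) showed that PLS need not attain the best prediction risk in its Krylov space, because its fitting criterion reuses the data that generate that space. The same reuse drives our lower bound.

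Our aim is to prove the threshold theorem directly from the least squares property of PLS. For consistency we apply the classical inequality to the polynomial that vanishes at the relevant *population* eigenvalues. This polynomial is familiar from the finite termination of conjugate gradients and of population PLS (Hestenes and Stiefel, 1952; Helland, 1990). For inconsistency we start from the normal equations, as Chun and Keleş did, but retain only the first.

Section 2 describes the estimator and states the results. Section 3 compares the argument with the original one. Complete proofs are in Appendix A.

## 2. Partial least squares regression

### 2.1. Description of the estimator

Let $X$ be the $n\times p$ predictor matrix and $Y$ the $n\times q$ response matrix, and write
$$S=X^{\mathrm T}X/n,\qquad s=X^{\mathrm T}Y/n .$$
We use $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm.

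PLS builds spaces $\mathcal W_k=\operatorname{span}(w_1,\ldots,w_k)$, starting from $\mathcal W_0=\{0\}$. The $k$-component estimator $\hat B_k$ minimizes $\|Y-XA\|_{\mathrm F}$ over matrices $A$ with columns in $\mathcal W_k$. The next direction $w_{k+1}$ is a leading left singular vector, of unit length, of
$$R_k=s-SA_k .$$
The NIPALS algorithm (Wold, 1966) takes $A_k=\hat B_k$, so its directions are orthogonal. The SIMPLS algorithm (de Jong, 1993) takes $A_k$ to minimize $\|s-SA\|_{\mathrm F}$ over the same matrices, so its directions satisfy $w_i^{\mathrm T}Sw_j=0$ for $i\ne j$. If $R_k=0$, the algorithm stops and all quantities retain their current values. Every direction lies in the row space of $X$, which makes the minimizers unique.

For $q=1$ we write $\hat\beta_k$ for $\hat B_k$. Both algorithms then give (Helland, 1990; de Jong, 1993)
$$\hat\beta_k=\mathop{\arg\min}_{\gamma\in\mathcal K_k}\|Y-X\gamma\|,\qquad \mathcal K_k=\operatorname{span}(s,Ss,\ldots,S^{k-1}s). \tag{1}$$
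Indeed, if $\mathcal W_k=\mathcal K_k$, then either $R_k\in\mathcal K_{k+1}\setminus\mathcal K_k$, or $R_k=0$ and $\hat\beta_k$ already solves the unrestricted problem. Equation (1) is the only property of PLS that the univariate proof uses.

### 2.2. Asymptotic behaviour of the estimator

#### 2.2.1. Univariate response

We work in the model of Chun and Keleş (2010). All parameters other than $\sigma_1$ and $\sigma_2$ may depend on $n$. Centring the data would merely replace $n$ by $n-1$, after a rotation of $\mathbb R^n$.

*Assumption 1.* The rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors, where
$$\Sigma=\sum_{j=1}^m\rho^j\rho^{j\mathrm T}+\sigma_1^2I_p,\qquad \sigma_1>0 .$$
The $\rho^j$ are orthogonal, and their norms $\|\rho^1\|\ge\|\rho^2\|\ge\ldots$ have finite limits as $n\to\infty$.

Of this covariance structure we need only that, for some constant $L$,
$$\text{every eigenvalue of }\Sigma\text{ lies in }[\sigma_1^2,L]. \tag{2}$$

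*Assumption 2.* $Y=X\beta+\sigma_2f$, where $f\sim\mathcal N(0,I_n)$ is independent of $X$, $\sigma_2>0$ and $\|\beta\|$ is bounded in $n$.

*Condition 1.* The vector $\Sigma\beta$ is a linear combination, with non-zero coefficients, of $K\ge1$ eigenvectors of $\Sigma$ with distinct eigenvalues $\lambda_1,\ldots,\lambda_K$.

The estimator that Chun and Keleş denoted by $\hat\beta^{\mathrm{PLS}}$ is $\hat\beta_K$.

**Theorem 1.** Suppose that assumptions 1 and 2 and condition 1 hold.

(a) If $p/n\to0$, then $\|\hat\beta_K-\beta\|\to0$ in probability. For bounded $K$ the error is $O_p\{\sqrt{p/n}\}$.

(b) If $p/n\to k_0\in(0,\infty)$, then there is a constant $c>0$ such that
$$P\Big(\min_{k\ge1}\|\hat\beta_k-\beta\|\ge c\Big)\to1 .$$

Part (b) contains the original assertion as the case $k=K$. It also shows that no data-driven choice of $k\ge1$ can restore consistency. The case $p/n\to\infty$ is settled by theorem 2(c).

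Positivity of the two noise levels is implicit in the original theorem, and part (b) is false without it. If $\sigma_1=0$, $m=1$ and $\beta=\rho^1$ is a unit vector, PLS is a regression on one variable and is consistent for every $p$. If $\sigma_2=0$, the error scales with $\beta$, so it tends to 0 whenever $\beta$ shrinks sufficiently fast.

#### 2.2.2. Multivariate response

The proof of theorem 1 does not depend on this subsection.

*Assumption 3.* $Y=XB+F$, where $q$ is fixed and $\|B\|$ is bounded in $n$. The entries of $F$ are independent $\mathcal N(0,\sigma_2^2)$ variables, independent of $X$, with $\sigma_2>0$.

*Condition 2.* For a fixed $K$, the columns of $\Sigma B$ lie in a space $\mathcal U$ that is spanned by $K$ eigenvectors of $\Sigma$.

**Theorem 2.** Suppose that assumptions 1 and 3 and condition 2 hold, and use either NIPALS or SIMPLS.

(a) If $p/n\to0$, then $\|\hat B_K-B\|\to0$ in probability.

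(b) If $p/n\to k_0\in(0,\infty)$, then $P(\min_{k\ge1}\|\hat B_k-B\|\ge c)\to1$ for some $c>0$.

(c) If $p/n\to\infty$, then $\max_k\|\hat B_k\|\to0$ in probability.

Parts (b) and (c) do not require condition 2. If $\|B\|$ is bounded away from 0, passing to subsequences shows that $\hat B_K$ is consistent if and only if $p/n\to0$. Theorem 2 of Chun and Keleş (2010) is the case in which $B$ has rank 1 and a fixed non-zero singular value.

## 3. Discussion

The original proof of consistency starts from $\hat\beta_K=\hat R(\hat R^{\mathrm T}S\hat R)^{-1}\hat R^{\mathrm T}s$, where $\hat R=(s,\ldots,S^{K-1}s)$. It establishes convergence of the sample covariances, then of the Krylov vectors and their inner products, and then of the inverse. Finally it identifies the limit by an argument of Naik and Tsai (2000). The inversion step needs the population version of $\hat R^{\mathrm T}S\hat R$ to stay away from singularity, which can fail if a coefficient in condition 1 tends to 0 or two eigenvalues approach each other. Inequality (5) below, with one choice of polynomial, replaces everything after the covariance bounds and is unaffected by such degeneracies.

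The original proof of inconsistency argues that a uniformly oriented noise vector cannot lie in the null space of $\hat R^{\mathrm T}$. That step needs further justification, since $\hat R$ depends on the noise and consistency yields only approximate orthogonality. Identity (6) below makes use of the dependence. The first direction $s$ contains the noise vector $g=\sigma_2X^{\mathrm T}f/n$ as a summand, so $s^{\mathrm T}g$ is close to $\|g\|^2$, which is of order $p/n$.

Both theorems hold for any Gaussian design that satisfies property (2). They do not cover designs whose leading eigenvalues diverge, where PLS can predict well even if $p$ greatly exceeds $n$ (Cook and Forzani, 2019).

## Appendix A: Proofs of the theorems

Write $X=Z\Sigma^{1/2}$, where $Z$ is an $n\times p$ matrix of independent standard normal variables. We need one standard bound, whose usual covering proof (see Vershynin (2012)) is included for completeness.

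**Lemma 1.** Let $H=Z^{\mathrm T}Z/n-I_p$ and $\delta=\max\{\sqrt{p/n},\,p/n\}$. For every $t\ge1$,
$$P(\|H\|>32t\delta)\le2\exp(-tp).$$

*Proof.* Take a maximal set $N$ of unit vectors with mutual distances exceeding $1/4$. The balls of radius $1/8$ about them are disjoint and lie in a ball of radius $9/8$, so $|N|\le9^p$. Every unit vector is within $1/4$ of $N$, so
$$\|H\|\le\max_{u\in N}|u^{\mathrm T}Hu|+\|H\|/2 .$$
For a unit vector $u$, the variable $nu^{\mathrm T}Hu$ is distributed as $\chi_n^2-n$. Its cumulant-generating function is $-n\{\theta+\frac12\log(1-2\theta)\}\le2n\theta^2$ for $|\theta|\le1/4$. Take $\theta=\pm p/(4n\delta)$, so that $|\theta|\le1/4$ and $2n\theta^2\le p/8$. Markov's inequality and a union bound give
$$P\Big(\max_{u\in N}|u^{\mathrm T}Hu|>16t\delta\Big)\le2\cdot9^p\exp(p/8-4tp)\le2\exp(-tp).\qquad\square$$

### A.1. Proof of theorem 1

Put $g=s-S\beta=\sigma_2X^{\mathrm T}f/n$. Conditioning on $f$ shows that $z=Z^{\mathrm T}f/\|f\|$ is $\mathcal N(0,I_p)$, and $g=\sigma_2\|f\|\Sigma^{1/2}z/n$. Property (2) therefore gives
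$$\|S-\Sigma\|\le L\|H\|, \tag{3}$$
$$\sigma_1^2V\le\|g\|^2\le LV,\qquad V=\sigma_2^2\,\frac{\|f\|^2}{n}\,\frac{\|z\|^2}{n}. \tag{4}$$

*Part (a).* By lemma 1 and $E(V)=\sigma_2^2p/n$, both $\|S-\Sigma\|$ and $\|g\|$ are $O_p\{\sqrt{p/n}\}$. Set $a=\sigma_1^2/2$, $b=2L$ and $\kappa=b/a$. We work on the event that the eigenvalues of $S$ lie in $[a,b]$, whose probability tends to 1. There the OLS estimator $\tilde\beta=S^{-1}s$ satisfies $\|\tilde\beta-\beta\|\le\|g\|/a$.

By equation (1) and Pythagoras's theorem, $\hat\beta_K$ minimizes $(\gamma-\tilde\beta)^{\mathrm T}S(\gamma-\tilde\beta)$ over $\gamma\in\mathcal K_K$. If $\pi$ is a polynomial of degree at most $K$ with $\pi(0)=1$, then $\gamma=\tilde\beta-\pi(S)\tilde\beta$ belongs to $\mathcal K_K$. Hence
$$\|\hat\beta_K-\tilde\beta\|\le\sqrt\kappa\,\|\pi(S)\tilde\beta\|. \tag{5}$$

Choose $\pi(x)=\prod_{j=1}^K(1-x/\lambda_j)$. Condition 1 gives $\pi(\Sigma)\beta=0$. The factors $I-S/\lambda_j$ and $I-\Sigma/\lambda_j$ have norm at most $\kappa$ and differ by at most $\|S-\Sigma\|/a$. Exchanging them one at a time, we obtain
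$$\|\pi(S)\tilde\beta\|\le\|\pi(S)(\tilde\beta-\beta)\|+\|\{\pi(S)-\pi(\Sigma)\}\beta\|\le\frac{\kappa^K}{a}\big(\|g\|+K\|S-\Sigma\|\,\|\beta\|\big).$$
This proves part (a), with its rate, for bounded $K$.

If $K\to\infty$, choose $\pi(x)=(1-x/b)^K$ instead. Then $\|\pi(S)\tilde\beta\|\le(1-1/\kappa)^K\|\tilde\beta\|=o_p(1)$. Every subsequence has a further subsequence along which $K$ is bounded or tends to $\infty$, so consistency holds in general.

*Part (b).* For every $k\ge1$ we have $s\in\mathcal K_k$, and hence the normal equation $s^{\mathrm T}(S\hat\beta_k-s)=0$. Since $s=S\beta+g$, it reads
$$(Ss)^{\mathrm T}(\hat\beta_k-\beta)=s^{\mathrm T}g=\|g\|^2+\beta^{\mathrm T}Sg. \tag{6}$$
The law of large numbers gives $V\to\sigma_2^2k_0$ in probability. By inequalities (3) and (4) and lemma 1 with $t=1$, there is thus a constant $C$ such that, with probability tending to 1,
$$\|S\|\le C,\qquad\|Ss\|\le\|S\|(\|S\|\,\|\beta\|+\|g\|)\le C .$$
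Given $X$, the term $\beta^{\mathrm T}Sg$ has mean 0 and variance $\sigma_2^2\beta^{\mathrm T}S^3\beta/n$, so it is $o_p(1)$. By inequality (4), the right-hand side of equation (6) is therefore at least $\sigma_1^2\sigma_2^2k_0-o_p(1)$. It does not depend on $k$, so the Cauchy–Schwarz inequality yields
$$\min_{k\ge1}\|\hat\beta_k-\beta\|\ge\frac{\sigma_1^2\sigma_2^2k_0}{2C}$$
with probability tending to 1. $\square$

### A.2. Proof of theorem 2

Now $g=s-SB=X^{\mathrm T}F/n$, and inequality (4) applies to each of its $q$ columns.

*Part (a).* As before, $\|g\|$ and $\|S-\Sigma\|$ are $o_p(1)$. We work on the event that the eigenvalues of $S$ lie in $[a,b]$, and $\tilde B=S^{-1}s$ is consistent for $B$.

The columns of $\hat B_k$ are the projections of those of $\tilde B$ on $\mathcal W_k$ in the inner product defined by $S$. The same is true of $A_k$, with $S$ replaced by $S^2$ for SIMPLS. Thus, for $0\le k\le K$, we have $\|A_k\|_{\mathrm F}\le\kappa\|\tilde B\|_{\mathrm F}=O_p(1)$ and
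$$\|\hat B_K-\tilde B\|_{\mathrm F}\le\sqrt\kappa\,\|A_k-\tilde B\|_{\mathrm F}\le\sqrt\kappa\,\|R_k\|_{\mathrm F}/a .$$
Fix $\varepsilon>0$, and let $\Omega$ be the part of our event on which $\|R_k\|>\varepsilon$ for all $0\le k\le K$. It suffices to show that $P(\Omega)\to0$.

On $\Omega$ the directions $w_1,\ldots,w_{K+1}$ all exist. Let $\Pi$ be the orthogonal projection on $\mathcal U^\perp$, and put $e_0=0$ and $e_k=\max_{j\le k}\|\Pi w_j\|$. The directions are orthogonal or $S$-orthogonal unit vectors, so $\gamma=\sum_jc_jw_j$ implies $\sum_jc_j^2\le\kappa\|\gamma\|^2$. Hence
$$\|\Pi\gamma\|\le\sqrt{k\kappa}\,e_k\|\gamma\|\qquad(\gamma\in\mathcal W_k). \tag{7}$$
By condition 2, $\Pi$ commutes with $\Sigma$ and $\Pi B=0$. Apply $\Pi$ to
$$R_k=g+(S-\Sigma)(B-A_k)+\Sigma(B-A_k).$$
Since $w_{k+1}=R_ku/\|R_k\|$ for a unit vector $u$, we find on $\Omega$ that
$$\varepsilon\|\Pi w_{k+1}\|\le\|\Pi R_k\|\le o_p(1)+L\|\Pi A_k\|\le o_p(1)+O_p(1)\,e_k .$$
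Induction on $k$ gives $e_{K+1}1_\Omega=o_p(1)$. However, on $\Omega$ the space $\mathcal W_{K+1}$ has dimension $K+1$, so it contains a unit vector orthogonal to $\mathcal U$. Inequality (7) then forces $e_{K+1}\ge\{(K+1)\kappa\}^{-1/2}$. Therefore $P(\Omega)\to0$.

*Part (b).* The first direction is proportional to $su$ for a random unit vector $u\in\mathbb R^q$. Its normal equation gives, for every $k\ge1$,
$$(Ssu)^{\mathrm T}(\hat B_k-B)u=\|gu\|^2+u^{\mathrm T}B^{\mathrm T}Sgu .$$
As in Appendix A.1, $\|Ss\|$ is bounded by a constant with probability tending to 1, and each entry of the $q\times q$ matrix $B^{\mathrm T}Sg$ is $o_p(1)$.

For $n\ge q$ write $F=QD$, where $Q^{\mathrm T}Q=I_q$ and $D=(F^{\mathrm T}F)^{1/2}$. Then $G=Z^{\mathrm T}Q$ is a $p\times q$ standard normal matrix and $g=\Sigma^{1/2}GD/n$. Since $G^{\mathrm T}G/p\to I_q$ and $D^2/n\to\sigma_2^2I_q$ in probability,
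$$\min_{\|u\|=1}\|gu\|^2\ge\sigma_1^2\sigma_2^2k_0-o_p(1).$$
The Cauchy–Schwarz inequality finishes the argument as before.

*Part (c).* Lemma 1 applied to $Z^{\mathrm T}$ shows that $\|ZZ^{\mathrm T}/p-I_n\|=o_p(1)$. With probability tending to 1, all eigenvalues of $XX^{\mathrm T}=Z\Sigma Z^{\mathrm T}$ therefore exceed $\sigma_1^2p/2$. The columns of $\hat B_k$ lie in the row space of $X$, and $X\hat B_k$ is an orthogonal projection of $Y$. Hence, for all $k$ simultaneously,
$$\tfrac12\sigma_1^2p\,\|\hat B_k\|_{\mathrm F}^2\le\|X\hat B_k\|_{\mathrm F}^2\le\|Y\|_{\mathrm F}^2=O_p(n).\qquad\square$$
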